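# Sharp Convergence Guarantees for an Unrolled Network for Joint Image and Sensitivity Estimation in Parallel MR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** BPMRI-Net, introduced by Yang, Wang, Wang, Sun, and Xu, estimates an MR image and its coil sensitivities by alternating gradient steps with two $(1+L)$-Lipschitz networks. Its convergence theorem requires both ridge parameters $\alpha,\beta$ to dominate Euclidean norms of the data and the unknowns. We prove linear convergence of the same iteration under a weaker condition and with a strictly smaller explicit rate. For short steps, meaning steps up to the reciprocal block Lipschitz bounds, the two blocks are coupled in our estimate only through a pixelwise bound $r$ on the data residual along the iterates. For nonexpansive networks the condition is then $\alpha\beta>r^2$.

For equispaced masks and networks with values in Euclidean balls, our condition and rate are exact in the worst case for short steps and in two further regimes. In this setting we also find the exact threshold on $\alpha\beta$ when the step sizes and the ratio $\alpha/\beta$ are free. If $L>0$ and the short-step condition is strictly violated, some orbits do not converge, and no deterministic algorithm with black-box access to the networks has logarithmic worst-case complexity.

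**Key words.** Parallel MR imaging, blind inverse problems, unrolled networks, linear convergence, worst-case analysis.

**AMS subject classifications.** 65K10, 94A08, 65J22, 47H10

## 1. Introduction

Parallel magnetic resonance imaging shortens a scan by recording part of $k$-space with several receiver coils. Up to noise, coil $l$ returns

$$y_l=A(s_l\odot u),\qquad l=1,\dots,N_c. \tag{1.1}$$

Here $u\in\mathbb C^N$ is the image, $s_l\in\mathbb C^N$ is a sensitivity map, $\odot$ is the entrywise product, and $A\in\mathbb C^{M\times N}$ is a subsampled Fourier matrix. Without calibration both factors are unknown, so the problem is bilinear.

Yang et al. [14] solve it by unrolling proximal alternating linearized minimization (PALM) [2] and replacing the proximal maps with trained networks. Their main result, Theorem 3.16, proves linear convergence of the resulting BPMRI-Net. It needs only bounded iterates and Lipschitz networks, and does not assume that the networks come from a regularizer.

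That result requires heavy ridge regularization. Its proof charges the whole mixed derivative of the data term as coupling between the image and the sensitivities. As a consequence, $\sqrt{\alpha\beta}$ must exceed twice the Euclidean norm of the zero-filled coil images, even if the iterates fit the data well. We determine how much of this requirement is necessary.

### 1.1. Our contributions

1. We prove linear convergence under an explicit condition $q<1$, assuming Lipschitz networks and bounds along the iterates on the partial Jacobians and the pixelwise residual (Theorem 3.10). Among the points obeying these bounds, the fixed point is unique and Lipschitz in the data. The hypotheses of [14] imply ours, and under them $q$ is below both $0.59$ and the rate of [14] (Corollary 3.11).

2. For nonexpansive networks and strictly short steps, every fixed point with residual below $\sqrt{\alpha\beta}$ attracts nearby points linearly (Corollary 3.13). This allows arbitrarily small ridge parameters.

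3. For networks with values in Euclidean balls and masks with aliased pixels, we prove matching lower bounds in three parameter regimes (Theorem 4.2) and find the exact threshold on $\alpha\beta$ (Corollary 4.3). For short steps and $L>0$, the convergence boundary is also the boundary of logarithmic complexity for deterministic black-box algorithms (Theorem 4.4).

### 1.2. Related work

The closest results are [14] and its one-block antecedent by Ryu et al. [13]. Both multiply the Lipschitz constant of a network by that of a strongly convex gradient step, and then apply the contraction principle. No choice of norm makes this argument reach our range (Remark 4.5). Uniqueness of the limit is left open in [14], although under its conditions its contraction estimate can be extended to give it. The main advance here is the range of parameters, the rate, and their optimality.

Other analyses of learned block methods rely on a potential function. Gan et al. [7] prove sublinear stationarity bounds for approximate minimum mean square error denoisers. Huang et al. [9], Porta et al. [12], and Cannas et al. [3] use gradient-step denoisers, and Chen, Liu, and Zhang [5] safeguard descent of a learned objective. These results need no large ridge term, but they do not cover general Lipschitz networks. Desainte-Maréville et al. [6] treat averaged denoisers with a known linear operator. Yao et al. [15] prove local linear convergence of a preconditioned bilinear unfolding under nondegeneracy conditions.

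Three classical ideas appear below. Our rate equation has the form of Young's eigenvalue relation for successive overrelaxation [16], and energy arguments for such sweeps go back to Reich and Ostrowski [11]. Comparing a back-projected residual with a ridge weight is familiar from optimality certificates for factorized problems [1]. Finally, our complexity bound is a reduction from the oracle bounds for Brouwer fixed points of Hirsch, Papadimitriou, and Vavasis [8] and Chen and Deng [4].

### 1.3. Organization of the paper

Section 2 recalls the model, the network, and the known guarantee. Section 3 proves the convergence theorem, section 4 establishes its optimality, and section 5 discusses limitations. The longer proofs are in the appendices.

## 2. The reconstruction method

### 2.1. Model

Let $A\in\mathbb C^{M\times N}$ be any nonzero matrix. Collect the maps $s_l$ and the data $y_l$ as the columns of $S$ and $Y$. The norm $\|\cdot\|$ is Euclidean on vectors, Frobenius on such arrays, and the operator norm on linear maps. We use the real inner product, write $^H$ for the adjoint, and write $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row.

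Define the bilinear map $\mathcal B$ and its partial Jacobians by

$$\mathcal B(u,S)=\big(A(s_l\odot u)\big)_{l=1}^{N_c}=J_Su=J_uS .$$

For $\alpha,\beta>0$, the smooth part of the model in [14] is

$$H(u,S)=\tfrac12\|\mathcal B(u,S)-Y\|^2+\tfrac\alpha2\|u\|^2+\tfrac\beta2\|S\|^2 .$$

At $z=(u,S)$ its gradients are

$$\nabla_uH=\alpha u+J_S^H(\mathcal B(z)-Y),\qquad \nabla_SH=\beta S+J_u^H(\mathcal B(z)-Y).$$

### 2.2. Unrolled network

Let $F_u,F_s:\mathbb C^N\to\mathbb C^N$ be the networks, with $F_s$ applied to each coil. For step sizes $\eta_u,\eta_s>0$ put

$$T_u(z)=F_u\big(u-\eta_u\nabla_uH(z)\big),\qquad T_s(z)=F_s\big(S-\eta_s\nabla_SH(z)\big).$$

BPMRI-Net is the iteration $z^{(k+1)}=T(z^{(k)})$ given by

$$u^{(k+1)}=T_u(u^{(k)},S^{(k)}),\qquad S^{(k+1)}=T_s(u^{(k+1)},S^{(k)}). \tag{2.1}$$

Throughout, $\kappa=1+L$ with $L\ge0$. We use the weighted norms $\|u\|_\eta^2=\|u\|^2/\eta_u$, $\|S\|_\eta^2=\|S\|^2/\eta_s$, and $\|z\|_\eta^2=\|u\|_\eta^2+\|S\|_\eta^2$.

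### 2.3. The known guarantee

Theorem 3.16 of [14] assumes that the networks are $\kappa$-Lipschitz with $0<L<1$, and that the iterates lie in

$$Z=\{(u,S):\ \|u\|\le B_u,\ \|s_l\|\le B_s\text{ for all }l\},\qquad B_u,B_s>0 .$$

Set

$$L_{uu}=\alpha+N_cB_s^2\|A\|^2,\quad L_{ss}=\beta+B_u^2\|A\|^2,\quad L_{su}=2\|A\|^2B_uB_s+\max_l\|A^Hy_l\|,$$

$$P=\kappa\max\{|1-\eta_u\alpha|,|1-\eta_uL_{uu}|,|1-\eta_s\beta|,|1-\eta_sL_{ss}|\},$$

and $\gamma_u=\kappa\eta_uL_{su}$, $\gamma_s=\kappa\eta_sN_cL_{su}$. Conditions 3.8 and 3.10 of [14] amount to

$$\max\{P,\gamma_u,\gamma_s\}<1/3 . \tag{2.2}$$

In particular they require

$$\sqrt{\alpha\beta}>(2+3L)\sqrt{N_c}\,L_{su}. \tag{2.3}$$

The conclusion is a bound $\|z^{(k)}-\hat z\|\le Cq_{\rm old}^k\|z^{(1)}-z^{(0)}\|$, where $q_{\rm old}=(P+\gamma_u)/(1-\gamma_s)$ and $C$ does not depend on the initial point.

## 3. Convergence

We begin with the assumptions and the definition of the rate.

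**Definition 3.1 (Residual set).** For $\sigma_u,\sigma_s>0$ and $r\ge0$, let

$$D(Y)=\big\{z=(u,S):\ \|J_S\|\le\sigma_u,\ \|J_u\|\le\sigma_s,\ \|A^H(\mathcal B(z)-Y)\|_{2,\infty}\le r\big\}.$$

This set is closed but need not be convex.

**Assumption 3.2 (Bounded residual).** The points $(u^{(k)},S^{(k)})$ and $(u^{(k+1)},S^{(k)})$ lie in $D(Y)$ for all $k\ge0$.

Corollaries 3.11 and 3.13 give two ways to verify this assumption in advance.

**Assumption 3.3 (Lipschitz networks).** The maps $F_u$ and $F_s$ are $\kappa$-Lipschitz.

**Definition 3.4 (Rate).** For $p,p',g\ge0$, let $Q(p,p',g)$ be the larger root $\mu$ of

$$(\mu-p)(\mu-p')=\mu g^2 .$$

For $\theta,\theta'\in[0,1]$ put

$$\begin{aligned}
\varphi_u(\theta)&=\kappa\big[(1-\theta)|1-\eta_u\alpha|+\theta|1-\eta_u(\alpha+\sigma_u^2)|\big],\\
\varphi_s(\theta)&=\kappa\big[(1-\theta)|1-\eta_s\beta|+\theta|1-\eta_s(\beta+\sigma_s^2)|\big],\\
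g(\theta,\theta')&=\kappa\sqrt{\eta_u\eta_s}\,\big(r+\sigma_u\sigma_s\sqrt{\theta\theta'}\big).
\end{aligned}$$

The rate is

$$q=\max_{\theta,\theta'\in[0,1]}Q\big(\varphi_u(\theta),\varphi_s(\theta'),g(\theta,\theta')\big). \tag{3.1}$$

We write $q_0$ and $q_1$ for the values of the maximized function at $(0,0)$ and $(1,1)$. Since $\varphi_u(0)$ and $\varphi_u(1)$ cannot both vanish, $q\ge\max\{q_0,q_1\}>0$.

**Property 3.5.** *The function $Q$ is continuous, nondecreasing in $p$ and $p'$, and strictly increasing in $g$. For $\mu>0$ the following are equivalent:*

- (a) $Q(p,p',g)\le\mu$;
- (b) $\mu\ge\max\{p,p'\}$ *and* $(\mu-p)(\mu-p')\ge\mu g^2$;
- (c) $pt^2+p't'^2+2\sqrt\mu\,g\,tt'\le\mu(t^2+t'^2)$ *for all* $t,t'\ge0$.

*Statements* (a) *and* (b) *remain equivalent when all their inequalities are strict.*

*Proof.* On $\mu>\max\{p,p'\}$, the function $(\mu-p)(1-p'/\mu)$ increases strictly from $0$ to $\infty$, and it decreases with $p$ and $p'$. This gives the monotonicity and both versions of (a)⇔(b). Continuity follows from the quadratic formula. The equivalence (b)⇔(c) is the test for a symmetric $2\times2$ matrix to be positive semidefinite. ∎

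**Condition 3.6.** The parameters satisfy $q<1$.

The maximum in (3.1) has a closed form in three regimes.

**Lemma 3.7.**

1. **Short steps.** *If $\eta_u\le1/(\alpha+\sigma_u^2)$ and $\eta_s\le1/(\beta+\sigma_s^2)$, then $\min\{q,1\}=\min\{q_0,1\}$.*
2. **Long steps.** *If $\eta_u\ge2/(2\alpha+\sigma_u^2)$ and $\eta_s\ge2/(2\beta+\sigma_s^2)$, then $q=q_1$.*
3. **Balanced parameters.** *If $\eta_u\alpha=\eta_s\beta$ and $\eta_u\sigma_u^2=\eta_s\sigma_s^2$, then $q=\max\{q_0,q_1\}$. Moreover, $q<1$ if and only if $q_1<1$.*

*Proof.* See Appendix A. ∎

Short steps are the usual range for PALM. Define

$$\tilde\alpha=\alpha-\frac{L}{\kappa\eta_u},\qquad\tilde\beta=\beta-\frac{L}{\kappa\eta_s}.$$

Since $1-\kappa(1-\eta_u\alpha)=\kappa\eta_u\tilde\alpha$, Condition 3.6 for short steps reads

$$\tilde\alpha>0,\qquad\tilde\beta>0,\qquad\tilde\alpha\tilde\beta>r^2 . \tag{3.2}$$

The rate is then the larger root of

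$$\big(q-\kappa(1-\eta_u\alpha)\big)\big(q-\kappa(1-\eta_s\beta)\big)=q\,\kappa^2\eta_u\eta_sr^2 .$$

At the largest short steps, (3.2) becomes

$$\alpha>L\sigma_u^2,\qquad(\alpha-L\sigma_u^2)(\beta-L\sigma_s^2)>\kappa^2r^2 . \tag{3.3}$$

The proof faces two obstacles. General networks provide no objective function that decreases, and $T$ need not be a contraction. We therefore follow the changes of the predicted data $\mathcal B(u,S)$ along the alternating path. Each half step changes $\mathcal B$ linearly, and this same change enters two consecutive gradient differences (Lemma 3.8). An energy that records its size can be passed from one half step to the next without loss (Lemma 3.9).

In the next two lemmas, $z=(u,S)\in D(Y)$ and $z'=(u',S')\in D(Y')$. We put $\Delta u=u'-u$, $\Delta S=S'-S$, and $\Delta Y=Y'-Y$. A prime on $H$, $T_u$, or $T_s$ means that the data are $Y'$.

**Lemma 3.8.** *There are $e_u,e_s$ with $\|e_u\|\le r\|\Delta S\|$ and $\|e_s\|\le r\|\Delta u\|$ such that*

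$$\begin{aligned}
\nabla_uH'(z')-\nabla_uH(z)&=\alpha\Delta u+J_S^H(J_S\Delta u+J_{u'}\Delta S-\Delta Y)+e_u,\\
\nabla_SH'(z')-\nabla_SH(z)&=\beta\Delta S+J_u^H(J_u\Delta S+J_{S'}\Delta u-\Delta Y)+e_s .
\end{aligned}$$

*Proof.* Bilinearity gives

$$\mathcal B(z')-\mathcal B(z)=J_S\Delta u+J_{u'}\Delta S=J_u\Delta S+J_{S'}\Delta u .$$

It also gives $J_{S'}=J_S+J_{\Delta S}$ and $J_{u'}=J_u+J_{\Delta u}$. Let $\rho_l$ be the columns of $A^H(\mathcal B(z')-Y')$. The two identities then hold with

$$e_u=\sum_l\overline{\Delta s_l}\odot\rho_l,\qquad e_s=\big(\overline{\Delta u}\odot\rho_l\big)_l .$$

At every pixel $j$ we have $\sum_l|\rho_{l,j}|^2\le r^2$. This bounds $e_s$ directly, and bounds $e_u$ by the Cauchy–Schwarz inequality at each pixel. ∎

For an image increment $h$ and a sensitivity increment $h'$, define the energies

$$E_u(h;S)=\varphi_u\!\Big(\frac{\|J_Sh\|^2}{\sigma_u^2\|h\|^2}\Big)\|h\|_\eta^2,\qquad
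E_s(h';u)=\varphi_s\!\Big(\frac{\|J_uh'\|^2}{\sigma_s^2\|h'\|^2}\Big)\|h'\|_\eta^2 .$$

The quotient is read as $0$ for a zero increment. On the residual set both energies are nonnegative, and both are even in the increment.

**Lemma 3.9 (Half-step inequality).** *Under Assumption 3.3,*

$$\sqrt{\|T_u'(z')-T_u(z)\|_\eta^2+E_s(\Delta S;u')}\le\sqrt{q\big(\|\Delta S\|_\eta^2+E_u(\Delta u;S)\big)}+\kappa\sqrt{\eta_u}\,\sigma_u\|\Delta Y\|, \tag{3.4}$$

$$\sqrt{\|T_s'(z')-T_s(z)\|_\eta^2+E_u(\Delta u;S')}\le\sqrt{q\big(\|\Delta u\|_\eta^2+E_s(\Delta S;u)\big)}+\kappa\sqrt{\eta_s}\,\sigma_s\|\Delta Y\|. \tag{3.5}$$

*Proof.* Let $K=(1-\eta_u\alpha)I-\eta_uJ_S^HJ_S$, which is Hermitian. By Lemma 3.8,

$$\|T_u'(z')-T_u(z)\|_\eta\le\kappa\|v\|_\eta+\kappa\sqrt{\eta_u}\,\sigma_u\|\Delta Y\|, \tag{3.6}$$

where $v=K\Delta u-\eta_uJ_S^HJ_{u'}\Delta S-\eta_ue_u$. Choose a unit vector $x$ with $\langle x,v\rangle=\|v\|$, and put

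$$\theta=\frac{\|J_Sx\|^2}{\sigma_u^2},\qquad\theta'=\frac{\|J_{u'}\Delta S\|^2}{\sigma_s^2\|\Delta S\|^2}.$$

Both numbers lie in $[0,1]$.

By convexity of the absolute value, $\kappa|1-\eta_u\alpha-\eta_u\lambda|\le\varphi_u(\lambda/\sigma_u^2)$ for $0\le\lambda\le\sigma_u^2$. Since $\varphi_u$ is affine, the spectral theorem gives

$$\kappa\langle x,|K|x\rangle\le\varphi_u(\theta),\qquad\kappa\langle\Delta u,|K|\Delta u\rangle\le\eta_uE_u(\Delta u;S).$$

We also have $|\langle x,K\Delta u\rangle|^2\le\langle x,|K|x\rangle\langle\Delta u,|K|\Delta u\rangle$. The other two terms of $\langle x,v\rangle$ sum to at most $\eta_u(\sigma_u\sigma_s\sqrt{\theta\theta'}+r)\|\Delta S\|$. Hence

$$\kappa\|v\|_\eta\le\sqrt{\varphi_u(\theta)}\sqrt{E_u(\Delta u;S)}+g(\theta,\theta')\|\Delta S\|_\eta .$$

By (3.1) and Property 3.5,

$$g(\theta,\theta')\le\sqrt{q-\varphi_u(\theta)}\,\sqrt{1-\varphi_s(\theta')/q}.$$

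The Cauchy–Schwarz inequality in $\mathbb R^2$ now yields

$$\begin{aligned}
\kappa^2\|v\|_\eta^2&\le q\Big[E_u(\Delta u;S)+\big(1-\varphi_s(\theta')/q\big)\|\Delta S\|_\eta^2\Big]\\
&=q\big(E_u(\Delta u;S)+\|\Delta S\|_\eta^2\big)-E_s(\Delta S;u').
\end{aligned}$$

Together with (3.6) and the triangle inequality in $\mathbb R^2$, this proves (3.4). Exchanging the blocks and using the second identity of Lemma 3.8 proves (3.5). ∎

**Theorem 3.10.** *Let Assumption 3.3 and Condition 3.6 hold.*

1. *Every sequence* (2.1) *that satisfies Assumption 3.2 converges to a fixed point $\hat z\in D(Y)$, and*

$$\|z^{(k)}-\hat z\|_\eta\le\sqrt{\frac2q}\;\frac{q^k}{1-q}\,\|z^{(1)}-z^{(0)}\|_\eta . \tag{3.7}$$

2. *If $z\in D(Y)$ and $z'\in D(Y')$ are fixed points for the data $Y$ and $Y'$, then*

$$\|z'-z\|_\eta\le\frac{\kappa(\sqrt{\eta_u}\,\sigma_u+\sqrt{\eta_s}\,\sigma_s)}{1-\sqrt q}\,\|Y'-Y\| . \tag{3.8}$$

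*In particular, all the sequences in part 1 have the same limit.*

*Proof.* (1) Number the half steps by $w_{2k}=(u^{(k)},S^{(k)})$ and $w_{2k+1}=(u^{(k+1)},S^{(k)})$. Put $t_n=\|w_{n+1}-w_n\|_\eta$ and

$$E_{2k}=E_u\big(u^{(k+1)}-u^{(k)};S^{(k)}\big),\qquad E_{2k+1}=E_s\big(S^{(k+1)}-S^{(k)};u^{(k+1)}\big).$$

Apply Lemma 3.9 to $z=w_n$ and $z'=w_{n+2}$ with $Y'=Y$, using (3.4) for even $n$ and (3.5) for odd $n$. In both cases the result is

$$t_{n+2}^2+E_{n+1}\le q\,(t_{n+1}^2+E_n). \tag{3.9}$$

Let $\delta_0=\|z^{(1)}-z^{(0)}\|_\eta$. Since $\varphi_u\le q<1$, we have $t_1^2+E_0\le t_1^2+t_0^2=\delta_0^2$. Therefore

$$t_0\le\delta_0,\qquad t_{n+1}\le q^{n/2}\delta_0\quad(n\ge0). \tag{3.10}$$

It follows that $\|z^{(k+1)}-z^{(k)}\|_\eta^2=t_{2k}^2+t_{2k+1}^2\le2q^{2k-1}\delta_0^2$. Summing the geometric series proves convergence and (3.7). The limit is a fixed point in $D(Y)$ because $T$ is continuous and $D(Y)$ is closed.

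(2) Put

$$\xi^2=\|\Delta u\|_\eta^2+E_s(\Delta S;u'),\qquad\xi'^2=\|\Delta S\|_\eta^2+E_u(\Delta u;S).$$

Apply (3.4) to the pair $(z,z')$ and (3.5) to the reversed pair $(z',z)$. This gives

$$\xi\le\sqrt q\,\xi'+\kappa\sqrt{\eta_u}\,\sigma_u\|\Delta Y\|,\qquad\xi'\le\sqrt q\,\xi+\kappa\sqrt{\eta_s}\,\sigma_s\|\Delta Y\| .$$

Add these inequalities and use $\|z'-z\|_\eta\le\xi+\xi'$. ∎

We next specialize to the setting of [14]. Let $a$ be the largest Euclidean norm of a column of $A$. Then $a\le\|A\|$, and a Fourier mask with acceleration $R_A=N/M$ has $a^2=\|A\|^2/R_A$. The quantity $\|A^HY\|_{2,\infty}$ is the peak value of the zero-filled root-sum-of-squares image.

**Corollary 3.11 (Bounded iterates).** *Suppose that Assumption 3.3 holds, the iterates lie in $Z$, and $\|A^HY\|_{2,\infty}\le b$. Set*

$$\sigma_u=a\sqrt{N_c}\,B_s,\qquad\sigma_s=aB_u,\qquad r=\sigma_u\sigma_s+b. \tag{3.11}$$

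*If $q<1$, then* (3.7) *holds and $\hat z$ is the only fixed point in $Z$. Condition* (2.2) *implies*

$$q<q_{\rm old}\qquad\text{and}\qquad q\le\frac{7+\sqrt{13}}{18}<0.59 .$$

*Proof.* We have $\|A(s\odot u)\|\le a\|s\odot u\|_1\le a\|s\|\|u\|$, so $\|\mathcal B(u,S)\|\le a\|u\|\|S\|$. Each row of $A^H\mathcal B(u,S)$ has norm at most $a\|\mathcal B(u,S)\|$. Thus $Z\subset D(Y)$. Since $Z$ is a product set, it also contains the half-step points, and Theorem 3.10 applies.

For the comparison, note that $\alpha+\sigma_u^2\le L_{uu}$ and $\beta+\sigma_s^2\le L_{ss}$, so $\varphi_u,\varphi_s\le P$. In this comparison $b$ is taken at its actual value $\|A^HY\|_{2,\infty}\le\sqrt{N_c}\max_l\|A^Hy_l\|$, just as $L_{su}$ uses the actual data. Then $r+\sigma_u\sigma_s\le\sqrt{N_c}L_{su}$, so $g^2\le\gamma_u\gamma_s$. Hence

$$q\le Q\big(P,P,\sqrt{\gamma_u\gamma_s}\big)\le Q\big(\tfrac13,\tfrac13,\tfrac13\big)=\frac{7+\sqrt{13}}{18}.$$

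Finally, $q_{\rm old}-P=\gamma_u+\gamma_sq_{\rm old}\ge2\sqrt{\gamma_u\gamma_sq_{\rm old}}$. The strict form of Property 3.5 gives $q<q_{\rm old}$. ∎

**Remark 3.12 (Pixelwise normalization).** Suppose instead that the iterates satisfy $\|u\|_\infty\le1$ and $\|S\|_{2,\infty}\le1$. Then Assumption 3.2 holds with $\sigma_u=\sigma_s=\|A\|$ and $r=\Lambda+b$, where $\Lambda$ is the largest absolute row sum of $A^HA$. For equispaced rows of the unitary Fourier matrix, $\|A\|=\Lambda=1$. Condition (3.3) becomes

$$\alpha>L,\qquad(\alpha-L)(\beta-L)>(1+L)^2(1+b)^2,$$

which involves neither $N$ nor $N_c$. To cover the same set of iterates, (2.3) requires $\sqrt{\alpha\beta}>4N$.

The bound (3.11) allows the worst residual in $Z$. Near a good reconstruction, the actual residual can be used instead.

**Corollary 3.13 (Small residuals).** *Let Assumption 3.3 hold.*

1. *Suppose that $q<1$ and that $D(Y)$ contains the closed $\|\cdot\|_\eta$-ball about $z^{(0)}$ of radius $2\|z^{(1)}-z^{(0)}\|_\eta/(1-\sqrt q)$. Then Assumption 3.2 holds.*
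2. *Let $L=0$, and let $\hat z=(\hat u,\hat S)$ be a fixed point with*

$$\eta_u(\alpha+\|J_{\hat S}\|^2)<1,\qquad\eta_s(\beta+\|J_{\hat u}\|^2)<1,\qquad\|A^H(\mathcal B(\hat z)-Y)\|_{2,\infty}<\sqrt{\alpha\beta}.$$

*Then every sequence started sufficiently close to $\hat z$ converges linearly to $\hat z$.*

*Proof.* (1) The points $w_0,w_1,w_2$ lie in the ball. Suppose that $w_0,\dots,w_n$ do, with $n\ge2$. Then (3.9) holds for the indices up to $n-2$, so (3.10) bounds $t_0,\dots,t_n$. Hence $\|w_{n+1}-w_0\|_\eta\le\delta_0+\delta_0/(1-\sqrt q)$, and $w_{n+1}$ lies in the ball.

(2) Choose $\sigma_u,\sigma_s,r$ slightly larger than the corresponding norms at $\hat z$. The steps are then short, (3.2) holds, and $\hat z$ is an interior point of $D(Y)$. As $z^{(0)}\to\hat z$ we have $\delta_0\to0$. Part 1 and Theorem 3.10 therefore apply. ∎

**Remark 3.14.** The hypotheses of part 2 can hold for arbitrarily small ridge parameters with fixed networks and data. Take one coil, $AA^H=I$, $\|A^Hy\|_\infty\le1$, $\alpha=\beta$, and steps below $1/(1+\alpha)$. Let $F_u$ be the identity, and let $F_s$ project onto $\{s:\operatorname{Re}s_j\ge1\text{ for all }j\}$.

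At $\hat u=A^Hy/(1+\alpha)$ and $\hat s=(1,\dots,1)$, the back-projected residual is $-\alpha\hat u$. Thus $\nabla_uH=0$, and $\nabla_sH$ has the positive entries $\alpha(1-|\hat u_j|^2)$. This point is fixed and its residual is below $\alpha$, so it attracts nearby points linearly for every $\alpha>0$.

## 4. Optimality

Fix $A,N_c,B_u,B_s,b,L$ and the parameters $\alpha,\beta,\eta_u,\eta_s$, and use the constants (3.11).

**Definition 4.1 (Worst-case rate).** An *instance* consists of data with $\|A^HY\|_{2,\infty}\le b$ and $\kappa$-Lipschitz maps $F_u,F_s$ with values in the balls of radii $B_u,B_s$. A number $\mu\in(0,1)$ is a *guaranteed rate* if, for every instance, there is a constant $C$ such that every orbit started in $Z$ satisfies

$$\|z^{(k)}-\hat z\|\le C\mu^k\|z^{(1)}-z^{(0)}\| .$$

The limit $\hat z$ may depend on $z^{(0)}$. Let $q_*$ be the infimum of the guaranteed rates, with $q_*=1$ if there are none.

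This is the form of the conclusion in [14]. Corollary 3.11 shows that $q_*\le\min\{q,1\}$.

We call $A$ *aliasing* if it has $R\ge2$ equal columns of norm $a$. The equispaced mask that keeps every $R$-th line through the origin of $k$-space, where $R$ divides the number of lines, has this property.

**Theorem 4.2 (Exact rate).** *For every $A$ we have $q_*\ge\min\{q_1,1\}$. For aliasing $A$ we also have $q_*\ge\min\{q_0,1\}$. Consequently:*

1. *For aliasing $A$, $q_*=\min\{q,1\}$ in all three regimes of Lemma 3.7.*
2. *For every $A$ and long steps, $q_*=\min\{q,1\}$.*
3. *For every $A$ and balanced parameters, $q_*<1$ if and only if $q<1$.*

*Proof.* Appendix B proves the two lower bounds. The consequences follow from Lemma 3.7. ∎

The lower bounds hold for all step sizes, so they determine the least ridge regularization that any choice of steps can use.

**Corollary 4.3 (Exact ridge threshold).** *Let $A$ be aliasing, and put*

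$$\Theta=(1+2L)\,a^2\sqrt{N_c}\,B_uB_s+(1+L)\,b .$$

*If $\sqrt{\alpha\beta}\le\Theta$, then no step sizes give a guaranteed rate. If $\sqrt{\alpha\beta}>\Theta$ and $\alpha/\beta=\sigma_u^2/\sigma_s^2$, then the largest short steps give one.*

*Proof.* Note that $\Theta=\kappa r+L\sigma_u\sigma_s$. For the stated ratio $\alpha/\beta$, condition (3.3) reads $\sqrt{\alpha\beta}-L\sigma_u\sigma_s>\kappa r$. This proves the second claim.

Now suppose that $q_*<1$. Then $q_0<1$ and $q_1<1$. Put

$$C_u=\frac{2+L}{\kappa\eta_u}-\alpha-\sigma_u^2,\qquad C_s=\frac{2+L}{\kappa\eta_s}-\beta-\sigma_s^2 .$$

We have $1-\varphi_u(0)\le\kappa\eta_u\tilde\alpha$ and $1-\varphi_u(1)\le\kappa\eta_uC_u$, and likewise for the other block. By Property 3.5, the numbers $\tilde\alpha,\tilde\beta,C_u,C_s$ are positive, with

$$\tilde\alpha\tilde\beta>r^2,\qquad C_uC_s>(r+\sigma_u\sigma_s)^2 .$$

The step sizes cancel in the identities

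$$2\alpha=(2+L)\tilde\alpha+LC_u+L\sigma_u^2,\qquad2\beta=(2+L)\tilde\beta+LC_s+L\sigma_s^2 .$$

The Cauchy–Schwarz inequality therefore gives

$$2\sqrt{\alpha\beta}>(2+L)r+L(r+\sigma_u\sigma_s)+L\sigma_u\sigma_s=2\Theta .\qquad∎$$

For Fourier masks, the first term of $\Theta$ is smaller than its counterpart in (2.3) by a factor of at least $3R_A$. The second term replaces a Euclidean norm of the zero-filled image by its peak value. For an image of comparable brightness on a fixed fraction of the pixels, this gains a factor of order $\sqrt N$.

For short steps the failure beyond the boundary is stronger, and changing the algorithm does not remove it. We write $x_+=\max\{x,0\}$.

**Theorem 4.4 (Beyond the boundary).** *Let $A$ have $R\ge2$ equal columns of norm $a$. Suppose that $L>0$, the steps are short, and $\tilde\alpha_+\tilde\beta_+<r^2$.*

1. *Some instance has an orbit in $Z$ that does not converge. Its networks have the residual form $\Pi\circ(\mathrm{Id}+\tilde F)$ used in* [14]*, where $\Pi$ projects onto a ball and $\tilde F$ is affine and $L$-Lipschitz.*
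2. *Consider deterministic algorithms that know $A$, $Y$, and all parameters, and access the networks only by evaluating them. There is $c>0$ such that, for all small $\varepsilon>0$, finding $z\in Z$ with $\|T(z)-z\|\le\varepsilon$ requires at least $c\,\varepsilon^{-(2R-3)}$ evaluations in the worst case.*

*Proof.* See Appendix C. ∎

When instead $\tilde\alpha_+\tilde\beta_+>r^2$, iteration (2.1) solves the problem in part 2 in $O(\log(1/\varepsilon))$ steps.

**Remark 4.5 (The map need not be a contraction).** There is an instance with short steps that satisfies (3.2) and for which the Jacobian of $T$ has an eigenvalue larger than $1$ at an interior point of $Z$ (Appendix D). All its orbits in $Z$ converge linearly to one point, yet $T$ is not nonexpansive on $Z$ in any norm.

## 5. Conclusion and discussion

An energy built from consecutive half steps gives a larger convergence range and a better rate for BPMRI-Net, with no change to the algorithm or the class of networks. For short steps, the only coupling that the ridge terms must absorb is the pixelwise residual. For ball-valued networks and aliasing masks, the resulting condition and rate cannot be improved.

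Three limitations remain. First, outside the regimes of Lemma 3.7 we do not claim that (3.1) is the exact rate. Second, masks with calibration lines generally have no equal columns. The convergence results apply to them, but of the optimality conclusions only parts 2 and 3 of Theorem 4.2 do. Third, the worst-case threshold $\Theta$ is still of the size of the signal. Guarantees with small ridge parameters therefore need information about the residual, as in Corollary 3.13. It would be useful to find training procedures that enforce such a residual bound.

## Appendix A. Proof of Lemma 3.7

Let $\Phi_{\theta,\theta'}$ be the left side of Property 3.5(c) with $p=\varphi_u(\theta)$, $p'=\varphi_s(\theta')$, and $g=g(\theta,\theta')$.

(1) For short steps, $\varphi_u(\theta)=\varphi_u(0)-\kappa\eta_u\sigma_u^2\theta$, and similarly for $\varphi_s$. In particular $q_0\ge\varphi_u(0)>0$. Put $\xi=\sqrt{\eta_u\theta}\,\sigma_ut$ and $\xi'=\sqrt{\eta_s\theta'}\,\sigma_st'$. For $\mu\le1$,

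$$\Phi_{\theta,\theta'}=\Phi_{0,0}-\kappa\big(\xi^2+\xi'^2-2\sqrt\mu\,\xi\xi'\big)\le\Phi_{0,0}.$$

If $q_0\le1$, taking $\mu=q_0$ gives $q=q_0$. Otherwise $q\ge q_0>1$.

(2) For long steps, $\varphi_u$ and $\varphi_s$ are nondecreasing. So are $g$ and $Q$ in each argument, and the maximum is attained at $(1,1)$.

(3) Here $\varphi_u=\varphi_s=:\varphi$. Take $\mu=\max\{q_0,q_1\}$ and put $\ell(\theta)=\varphi(\theta)+\sqrt\mu\,g(\theta,\theta)$, which is affine. Property 3.5(c) with $t=t'$ gives $\ell(0),\ell(1)\le\mu$. Using $2tt'\le t^2+t'^2$ and $2\sqrt{\theta\theta'}\,tt'\le\theta t^2+\theta't'^2$, we obtain

$$\Phi_{\theta,\theta'}\le\ell(\theta)t^2+\ell(\theta')t'^2\le\mu(t^2+t'^2).$$

Thus $q=\mu$. For $i=0,1$, the inequality $q_i<1$ is equivalent to $\varphi(i)+g(i,i)<1$. Since

$$\varphi(0)-\varphi(1)\le\kappa\eta_u\sigma_u^2=g(1,1)-g(0,0),$$

$q_1<1$ implies $q_0<1$. ∎

## Appendix B. Proof of Theorem 4.2

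**A reduced model.** Relabel the pixels so that the first $R$ columns of $A$ equal a vector $w$ of norm $a$. For general $A$ take $R=1$. For $0\le b'\le b$ choose the data

$$y_l=-\frac{b'}{a^2\sqrt{N_c}}\,w .$$

The Cauchy–Schwarz inequality gives $\|A^HY\|_{2,\infty}=b'$.

Let $u$ and $v_l=\sqrt{N_c}\,s_l$ be supported on the first $R$ pixels. Given $\kappa$-Lipschitz maps $f_u,f_s$ of $\mathbb C^R$, define the networks as follows. Restrict the input to these pixels, apply $f_u$ or $f_s(\sqrt{N_c}\,\cdot)/\sqrt{N_c}$, pad with zeros, and project onto the relevant ball. This is an instance. Put

$$c_u=1-\eta_u\alpha,\qquad c_s=1-\eta_s\beta,\qquad\varrho(u,v)=b'+a^2\sum_{j\le R}u_jv_j .$$

While the projections are inactive, (2.1) reads

$$u^+=f_u\Big(c_uu-\frac{\eta_u}{N_c}\sum_l\varrho(u,v_l)\overline{v_l}\Big),\qquad v_l^+=f_s\big(c_sv_l-\eta_s\varrho(u^+,v_l)\overline{u^+}\big). \tag{B.1}$$

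The subspace on which all $v_l$ equal one vector $v$ is invariant.

**Linearization.** Take $b'=b$, $0<U<B_u$, $0<V<\sqrt{N_c}B_s$, and $0<\kappa'\le\kappa$. Put $r'=b+a^2UV$, and let $e_1$ be the first coordinate vector. For signs $\epsilon_u,\epsilon_s$ to be chosen, let

$$f_u(x)=\epsilon_u\kappa'x+d_ue_1,\qquad f_s(x)=\epsilon_s\kappa'x+d_se_1 .$$

Choose $d_u,d_s$ so that $z^*$, given by $(u,v)=(Ue_1,Ve_1)$, is a fixed point. The map $T$ is smooth near $z^*$. Real perturbations $(x,x')$ of $(u_j,v_j)$ at a single pixel $j$ span an invariant plane of its derivative, on which

$$x^+=\epsilon_u(p_ux-\kappa'\eta_uGx'),\qquad x'^+=\epsilon_s(p_sx'-\kappa'\eta_sGx^+).$$

Differentiating (B.1) gives the coefficients:

| Pixel | $p_u$ | $p_s$ | $G$ |
|---|---|---|---|
| $j=1$ | $\kappa'(c_u-\eta_ua^2V^2)$ | $\kappa'(c_s-\eta_sa^2U^2)$ | $r'+a^2UV$ |
| $j=2$, if $R\ge2$ | $\kappa'c_u$ | $\kappa'c_s$ | $r'$ |

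The characteristic equation on this plane is

$$(\lambda-\epsilon_up_u)(\lambda-\epsilon_sp_s)=\epsilon_u\epsilon_s\,\lambda\,\kappa'^2\eta_u\eta_sG^2 .$$

Take $\epsilon_u=\operatorname{sign}p_s$ and $\epsilon_s=\operatorname{sign}p_u$, with $\operatorname{sign}0=1$. Then $\lambda=\epsilon_u\epsilon_s\nu$ is an eigenvalue, where

$$\nu=Q\big(|p_u|,|p_s|,\kappa'\sqrt{\eta_u\eta_s}\,G\big).$$

**The lower bounds.** Let $\mu$ be a guaranteed rate. Then $\|z^{(k+1)}-z^{(k)}\|\le2C\mu^k\|z^{(1)}-z^{(0)}\|$. Start at $z^*+\varepsilon h$, where $h$ is an eigenvector for $\lambda$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ with $k$ fixed gives

$$\nu^k|\lambda-1|\le2C\mu^k|\lambda-1|\qquad\text{for all }k .$$

Hence $\nu\le\mu$ whenever $\nu\ne1$.

Since $G>0$, the number $\nu$ is strictly increasing in $\kappa'$. We can therefore let $(U,V,\kappa')\to(B_u,\sqrt{N_c}B_s,\kappa)$ along values with $\nu\ne1$. In this limit $\nu\to q_1$ for pixel 1 and $\nu\to q_0$ for pixel 2. Thus every guaranteed rate is at least $q_1$, and at least $q_0$ when $R\ge2$. ∎

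## Appendix C. Proof of Theorem 4.4

Because $L>0$, we can choose $\alpha'\in(\tilde\alpha_+,\alpha)$ and $\beta'\in(\tilde\beta_+,\beta)$ with $\alpha'\beta'<r^2$. Put $r'=\sqrt{\alpha'\beta'}$ and $\tau=\sqrt{\alpha'/\beta'}$. Then

$$m_u:=c_u+\eta_u\tau r'=1-\eta_u(\alpha-\alpha'),\qquad m_s:=c_s+\eta_sr'/\tau=1-\eta_s(\beta-\beta')$$

both lie in $(1/\kappa,1)$. Since $0<r'<r$, we can write $r'=b'+a^2UV$ with $0\le b'\le b$, $0<U<B_u$, and $0<V<\sqrt{N_c}B_s$. We use the model (B.1) with this $b'$.

**Part 1.** For small $\varepsilon>0$ and a complex number $\omega\ne1$ of modulus one, consider the sequence supported on two pixels

$$u^{(k)}=(U,\ \varepsilon\omega^k),\qquad v_l^{(k)}=(V,\ -\tau\varepsilon\bar\omega^k).$$

It lies in $Z$ and does not converge. At the two half steps, $\varrho$ takes the values $\varrho_0=r'-a^2\tau\varepsilon^2$ and $\varrho_1=r'-a^2\tau\varepsilon^2\omega$, independently of $k$. The inputs of $f_u$ and $f_s$ therefore have constant first coordinates. Their second coordinates are

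$$\varepsilon\omega^k(c_u+\eta_u\tau\varrho_0)\qquad\text{and}\qquad-\tau\varepsilon\bar\omega^k(c_s+\eta_s\bar\omega\varrho_1/\tau).$$

So the sequence is an orbit for $f_u(x)=\zeta_ux+d_ue_1$ and $f_s(x)=\zeta_sx+d_se_1$, with suitable constants $d_u,d_s$ and

$$\zeta_u=\frac{\omega}{c_u+\eta_u\tau\varrho_0},\qquad\zeta_s=\frac{\bar\omega}{c_s+\eta_s\bar\omega\varrho_1/\tau}.$$

As $\varepsilon\to0$ and $\omega\to1$, these multipliers tend to $1/m_u$ and $1/m_s$, which lie in $(1,1+L)$. We may thus arrange $|\zeta_u-1|<L$ and $|\zeta_s-1|<L$. Using the same affine formulas on all of $\mathbb C^N$, in place of restriction and padding, leaves the orbit unchanged and gives the stated residual form.

**Part 2.** We use the following theorem of Chen and Deng [4]. For each $d\ge2$ there are constants $\Lambda_d,c_d>0$ such that, for all small $\varepsilon$, any deterministic algorithm that finds $x$ with $\|f(x)-x\|\le\varepsilon$ for every $\Lambda_d$-Lipschitz self-map $f$ of $[0,1]^d$ needs at least $c_d\varepsilon^{-(d-1)}$ evaluations in the worst case. In fixed dimension, the choice of norm and the size of the cube affect only the constants.

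Identify $\mathbb C^{R-1}$ with $\mathbb R^d$, where $d=2R-2$, and let $\Omega=[-\delta,\delta]^d$. Consider states

$$u=(U,x),\qquad v_l=(V,-\tau\overline{x_l}),\qquad x,x_l\in\Omega. \tag{C.1}$$

They lie in $Z$ for small $\delta$. With $\varrho=r'-a^2\tau\,x'^Hx$, define

$$G_u(x,x')=c_ux+\eta_u\tau\varrho\,x',\qquad G_s(x,x')=c_sx'+\eta_s\bar\varrho\,x/\tau .$$

On $\Omega$, the maps $x\mapsto G_u(x,x)$ and $x\mapsto G_s(x,x)$ differ from $m_ux$ and $m_sx$ by $O(\delta^2)$-Lipschitz terms. Also, $G_s(x,\cdot)$ is $(c_s+O(\delta^2))$-Lipschitz on $\Omega$, and $0\le c_s<m_s$ because the steps are short. Fix $\delta$ so small that:

- the two diagonal maps are injective on $\Omega$, and their inverses have Lipschitz constants $\ell_u,\ell_s<\kappa$;
- $\ell_s\operatorname{Lip}G_s(x,\cdot)\le\gamma<1$ for all $x\in\Omega$.

Extend the inverses by Kirszbraun's theorem [10] and project onto $\Omega$. This gives maps $\Psi_u,\Psi_s:\mathbb R^d\to\Omega$ with the same Lipschitz constants.

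Let $f:\Omega\to\Omega$ be $\Lambda_d$-Lipschitz. Fix $\chi\in(0,1]$ with $\ell_u(1+\chi\Lambda_d)\le\kappa$, and put $f_\chi=(1-\chi)\mathrm{Id}+\chi f$. For $(h_1,h)\in\mathbb C\times\mathbb C^{R-1}$ define

$$f_u(h_1,h)=\big(U,\ f_\chi(\Psi_u(h))\big),\qquad f_s(h_1,h)=\big(V,\ -\tau\,\overline{\Psi_s(-\bar h/\tau)}\big).$$

Both maps are $\kappa$-Lipschitz, and a network evaluation costs at most one evaluation of $f$. The resulting $T$ sends every point to a state of the form (C.1). On such states, (B.1) becomes

$$x^+=f_\chi\Big(\Psi_u\Big(\frac1{N_c}\sum_lG_u(x,x_l)\Big)\Big),\qquad x_l^+=\Psi_s\big(G_s(x^+,x_l)\big).$$

Suppose that $z\in Z$ satisfies $\|T(z)-z\|\le\varepsilon$. The map $T$ is Lipschitz on $Z$, uniformly in $f$. With one more evaluation of $f$ we obtain $T(z)$, a state of the form (C.1) with $\|x^+-x\|=O(\varepsilon)$ and $\|x_l^+-x_l\|=O(\varepsilon)$.

Since $x^+=\Psi_s(G_s(x^+,x^+))$, we have $\|x_l^+-x^+\|\le\gamma\|x_l-x^+\|$. It follows that $\|x_l-x\|=O(\varepsilon)$, and hence

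$$x^+=f_\chi\big(\Psi_u(G_u(x,x))\big)+O(\varepsilon)=f_\chi(x)+O(\varepsilon).$$

Thus $\|f(x)-x\|=O(\varepsilon)$, with a constant independent of $f$. The bound of Chen and Deng applies with $d-1=2R-3$. ∎

## Appendix D. The example of Remark 4.5

In (B.1) take $R=2$, $N_c=1$, $a=1$, $b=0$, $L=0$, and $B_u=B_s=1.01$. Use short steps and $\alpha\beta=1.05$. Since $r^2=1.01^4<1.05$, condition (3.2) holds. Let $f_u,f_s$ be the translations for which $T(e_1,e_1)=(u',e_1)$, where $u'=(4/5,3/5)$.

On real perturbations, the derivative $DT$ at $(e_1,e_1)$ is

$$x^+=x-\eta_u(H_{11}x+H_{12}x'),\qquad x'^+=x'-\eta_s(H_{21}x^++H_{22}x'),$$

where

$$H_{11}=\alpha I+e_1e_1^{\mathsf T},\quad H_{12}=\operatorname{diag}(2,1),\quad H_{21}=u'e_1^{\mathsf T}+\tfrac45I,\quad H_{22}=\beta I+u'u'^{\mathsf T}.$$

Block elimination gives

$$\det(I-DT)=\eta_u^2\eta_s^2\det H_{11}\det H_{22}\det(I-W),\qquad W=H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}.$$

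Let $\beta\to0$ with $\alpha\beta$ fixed. Then $\alpha H_{11}^{-1}\to I$ and $\beta H_{22}^{-1}\to I-u'u'^{\mathsf T}$, so

$$W\to\frac{4/5}{1.05}\operatorname{diag}(2,1)\,(I-u'u'^{\mathsf T}).$$

The limit has rank one and trace $1.088/1.05>1$. Hence $\det(I-DT)<0$ for small $\beta$, and $DT$ has a real eigenvalue larger than $1$. ∎
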